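# Online Energy Storage Management: the Price of Not Knowing When

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Liaghat, Qin and Saberi gave a logarithmically competitive algorithm for networks of public storage units with demands known in advance. For online demands they proved an Ω(n) lower bound by hiding where the demand will appear. We study the cost of hiding only when it will appear. We work in their directed network flow model with free renewable supplies, uniform utilities and T time steps. Storage units start empty, may spill energy, and lose at most a constant factor to decay over the horizon.

With a single known demand node, the optimal competitive ratio is $2^{\Theta(\sqrt{\log T})}$. The lower bound holds for randomized algorithms that know the entire supply and the total demand. It also gives Ω(n/log n) on n nodes with a quasi-polynomial horizon, so no poly-logarithmic guarantee is possible. The matching algorithm is deterministic and handles online supplies on every network. Our method further shows that the earlier Ω(n) bound is tight up to powers of log T, and that one demand node admits a ratio poly-logarithmic in T when line capacities are symmetric.

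**Keywords and phrases** Online Algorithms, Competitive Analysis, Lower Bounds, Storage, Network Flows

## 1 Introduction

An operator of a storage network must position renewable energy before it is needed. The consumers' locations are usually known, but the times at which they will draw power are not. Timing matters because a route made of lines and storage units supports only certain patterns of consumption. A large unit behind a thin line can serve rare, heavy bursts. A small unit behind a thick line can serve frequent, light ones.

Kim, Liaghat, Qin and Saberi [9] introduced the *Online Energy Storage Management Problem (OESMP)* to study such networks. Consider public storage units with decay factor γ, online supplies and uniform utilities. When demands are offline, their algorithm is $O(\log nT+\log\gamma^{-T})$-competitive [9, Theorem 4 and the proof of Claim 9]. When demands are online, they prove a lower bound of Ω(n) [9, Theorem 3] and give no algorithm.

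Their hard instance is a directed star on which any of the n−1 leaves may turn out to be the consumer. It leaves two questions open. Can the offline demand assumption be dropped when there is only one consumer? And can online demands be much harder than Ω(n)? We answer both when decay over the horizon is bounded.

**Other Related Work**

To our knowledge, the two theorems above are the best previous bounds for this setting. Chau et al. [5] give competitive algorithms for a single storage unit, Asgari and Neely [3] study regret for storage control, and Qin et al. [13] treat networks with stochastic inputs. Neoh et al. [12] pre-position stock from a hub under a cost objective. Packet routing with bounded buffers [1, 2, 7] has similar constraints, but there a packet's destination is known on arrival and no demand has to be anticipated.

We borrow several ideas. Our lower bound, like the star in [9], forces an irrevocable choice among branches. Each branch imposes burst-and-rate constraints of the kind studied by Cruz [6]. We test them on Cantor sets using a covering argument familiar from Hausdorff measures [11]. The algorithms use a deterministic form of classify-and-select [4] and the duality between customers and vacancies in queueing [8]. They also use the dyadic maximal inequality and the Kolmogorov–Tikhomirov covering of Lipschitz functions [10]. We prove everything in the form in which we need it.

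**Our Contributions**

All statements concern public storage units, online demands, uniform utilities and zero production cost. Storage is initially empty and energy may be spilled. We state the theorems for lossless storage. Decay factors in [γ, 1] change each bound by a factor of at most $\gamma^{-T}$ (Lemma 5). Logarithms are to base 2.

Our main result (Section 3) shows that unknown timing alone rules out poly-logarithmic ratios.

▶ **Theorem 1.** *For lossless OESMP on directed networks with one supply node and one demand node, every randomized online algorithm has competitive ratio*
$$\Omega\Big(2^{\sqrt{(\log T)/2}}\big/\log^{3/2}T\Big).$$
*This holds even if the supplies and the total demand are known in advance. The hard networks have n nodes with $T=n^{O(\log n)}$, and on them the ratio is $\Omega(n/\log n)$.*

This growth rate is optimal up to the constant in the exponent (Section 4).

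▶ **Theorem 2.** *For lossless OESMP with online supplies, and online demands confined to d known nodes, there is a deterministic online algorithm with competitive ratio $O\big(d\cdot 2^{\sqrt{8\log T}}\log^6T\big)$.*

Thus the optimal ratio for one demand node is $2^{\Theta(\sqrt{\log T})}$. Together with the star of [9], the theorems give $2^{\Theta(\log d+\sqrt{\log T})}$ for d demand nodes.

The next theorem limits both lower bounds as functions of the network size. Neither the Ω(n) of [9] nor our Ω(n/log n) can be improved by more than a poly-logarithmic factor in n and T.

▶ **Theorem 3.** *For lossless OESMP with $k\ge1$ storage units, and online supplies and demands at arbitrary nodes, there is a deterministic online algorithm with competitive ratio $O(k\log^5T)$.*

Finally, Theorem 1 needs asymmetric lines. Call a network *symmetric* if every edge has a reverse edge of the same capacity.

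▶ **Theorem 4.** *For lossless OESMP on symmetric networks with online supplies, and online demands confined to d known nodes, there is a deterministic online algorithm with competitive ratio $O(d\log^6T)$.*

These results are asymptotic in T and say little about the 24-step horizon that motivates [9]. We do not determine the constant in the exponent, which lies between $1/\sqrt2$ and $2\sqrt2$.

## 2 Notations and Preliminaries

**Storage Management Problem**

The algorithm knows the horizon $T\ge2$ and a directed graph $G=(V,E)$ with edge capacities C and storage capacities L. It also knows a set D of d nodes at which demand may occur. There are k nodes with $L_v>0$. Inequalities between vectors are coordinatewise, $|x|$ is the sum of the coordinates of x, and $e_v$ is the unit vector of node v.

At step t, a supply vector $s_t$ and a demand vector $q_t$ supported on D are revealed. A *schedule* then chooses accepted supplies $a_t\le s_t$, deliveries $z_t\le q_t$, edge flows $f_t\le C$ and stocks $y_t\le L$. These are nonnegative and satisfy
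$$y_t(v)+z_t(v)+\mathrm{net}(f_t)(v)\le\gamma_v\,y_{t-1}(v)+a_t(v),\qquad y_0=0,\tag{1}$$
where net is outflow minus inflow. Slack in (1) is spilled energy, as in the program (ℙ) of [9]. The value of the schedule is $\sum_t|z_t|$. Storage is *lossless* if every $\gamma_v=1$.

For nonnegative vectors x and y, we write $x\Rightarrow_c y$ if some flow $0\le f\le cC$ has $\mathrm{net}(f)=x-y$. Such relations can be scaled. They can also be added or chained, in which case the subscripts add.

**Competitive Analysis**

An algorithm is *c-competitive* if $\mathbb E[\mathsf{ALG}]\ge\mathsf{OPT}/c-c_0$ on all instances, for a constant $c_0$ independent of the instance. Our algorithms have $c_0=0$. In the lower bound, $c_0$ becomes negligible when all capacities, supplies and demands are scaled up.

▶ **Lemma 5.** *If all decay factors lie in $[\gamma,1]$, the optimal competitive ratio is within a factor $\gamma^{-T}$ of the optimal ratio with lossless storage.*

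**Proof.** A schedule that is feasible with decay is feasible without it. Conversely, multiplying step t of a lossless schedule by $\gamma^{t-1}$ makes it satisfy (1) with decay, and keeps at least a $\gamma^T$ fraction of its value. Both conversions apply to online and offline schedules. ◀

From now on, storage is lossless.

## 3 Hardness with a Single Demand Node

We build N parallel branches and N demand patterns. Each branch serves its own pattern completely and serves almost none of any other. A pattern is either spread out or concentrated on each of h time scales, which allows N to be exponential in h.

Fix $h\ge10$, and let $N=\lceil 2^h/h^3\rceil$ and $b=4^h$. Since $N\le2^{h+1}/h^3$, we have $b\ge2hN^2$.

**Growth Sequences**

A *growth sequence* is $w=(w_0,\dots,w_h)$ with $w_0=0$ and $w_j-w_{j-1}\in\{0,1\}$. There are $2^h$ of them. The pair $(w_h,\sum_jw_j)$ takes at most $(h+1)(h(h+1)/2+1)\le h^3$ values, so some family $\mathcal F$ of N sequences shares one value of the pair.

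Two distinct sequences with the same sum cannot dominate one another. Hence
$$\text{for all distinct }u,w\in\mathcal F\text{ there is }1\le j<h\text{ with }u_j\le w_j-1.\tag{2}$$
Let $M=b^{w_h}$, which is the same for all $w\in\mathcal F$.

**Network**

There is a supply node src and a demand node dst, neither with storage. For each $u\in\mathcal F$ there is a separate directed path
$$\mathrm{src}\to v^u_h\to v^u_{h-1}\to\dots\to v^u_1\to v^u_0=\mathrm{dst}.$$

- For $1\le j\le h$, node $v^u_j$ has storage capacity $2b^{u_j}$.
- For $0\le j<h$, the edge of this path entering $v^u_j$ has capacity $b^{u_j-j}$.
- The edge entering $v^u_h$ has capacity M.

**Inputs**

The horizon is $2b^h$. The only supply is M units at src in step 1. Write each step of the second half as
$$b^h+1+\sum_{j=1}^h\tau_jb^{j-1},\qquad 0\le\tau_j<b.$$
A *level-j cell* is a set of $b^j$ consecutive steps sharing the digits $\tau_{j+1},\dots,\tau_h$.

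For $w\in\mathcal F$, let $K_w$ consist of the steps that have $\tau_j=0$ whenever $w_j=w_{j-1}$. Counting free digits shows that
$$K_w\text{ meets exactly }Mb^{-w_j}\text{ level-}j\text{ cells, each in }b^{w_j}\text{ steps.}\tag{3}$$
*Input w* demands one unit at dst in each step of $K_w$. Its total demand is M.

▶ **Lemma 6.** *On input w, $\mathsf{OPT}=M$.*

**Proof.** Send all M units to $v^w_h$ in step 1. Let $\delta_0=0$ and $\delta_j=\delta_{j-1}+b^j$. For each $j<h$ and each level-j cell I meeting $K_w$, saturate the edge entering $v^w_j$ during the shifted interval $I-\delta_j$. This moves a batch of $b^{w_j}$ units. For fixed j the shifted intervals are disjoint, so edge capacities are respected. The batches with $j=0$ meet every demand on time.

Let $1\le j<h$. By (3), the batches of the level-$(j-1)$ cells inside I add up to the batch of I. They leave $v^w_j$ within $I-\delta_{j-1}$, which consists of the $b^j$ steps immediately after $I-\delta_j$. So the stock at $v^w_j$ is never negative and never exceeds two batches.

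Node $v^w_h$ sends M units in total, starting no earlier than step $b^h+1-\delta_{h-1}\ge2$. The schedule is therefore feasible and delivers the whole supply. ◀

▶ **Lemma 7.** *On input w, every schedule delivers at most $M/N^2$ units through each branch $u\ne w$.*

**Proof.** Take j from (2) and fix a level-j cell. Energy delivered through branch u during this cell either was stored in $v^u_1,\dots,v^u_j$ when the cell began, or entered $v^u_j$ during the cell. Its amount is at most
$$\sum_{i=1}^j2b^{u_i}+b^j\cdot b^{u_j-j}\le(2j+1)\,b^{u_j}\le2h\,b^{w_j-1}.$$
By (3), only $Mb^{-w_j}$ level-j cells contain demand. The total is at most $2hM/b\le M/N^2$. ◀

**Proof of Theorem 1.** Draw w uniformly from $\mathcal F$. Let $x_u$ be the energy that the algorithm sends into branch u in step 1. No energy enters a branch later. The vector x is independent of w and has sum at most M. By Lemma 7,
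$$\mathbb E[\mathsf{ALG}]\le\mathbb E[x_w]+N\cdot\frac M{N^2}\le\frac{2M}N.$$
By Lemma 6, the competitive ratio is at least $N/2\ge2^h/(2h^3)$.

The instance has $2b^h=2^{2h^2+1}$ steps. For large T, take $h=\lfloor\sqrt{(\log T-1)/2}\rfloor$ and append idle steps. This gives the first bound. The network has $n=hN+2$ nodes, so $h=\Theta(\log n)$. Hence $N/2=\Omega(n/\log n)$ and $T=n^{O(\log n)}$. ◀

The proof is unchanged if the entire demand sequence is announced in step 2.

## 4 Algorithms for Online Demands

We first reduce the problem to choosing a single stock vector (Section 4.1). Three different choices then prove Theorems 3, 2 and 4.

### 4.1 Reduction to a Stock Vector

An optimal schedule is a flow in the time-expanded graph. Discard its cycles and undelivered energy, and decompose the rest into weighted paths from supplies to deliveries. We call these paths *parcels*.

**Tasks**

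For each power of two $B\le T$, cut time into blocks of length B, padding the last block with idle steps. A *task* consists of a *supply block* and a *demand block* that lies j blocks later. Here $3\le j\le6$, and we also allow $j\in\{1,2\}$ when $B=1$. The task sees only the supplies of the first block and the demands of the second.

A parcel delivered $\lambda\ge3$ steps after it was supplied belongs to a task with $3B\le\lambda<6B$. Delays 1 and 2 are covered by $B=1$. A maximum flow in each step delivers at least as much as the parcels of delay 0.

Each step lies in the time span of $O(\log T)$ tasks. We may therefore add one online schedule per task to the per-step maximum flows and divide by $O(\log T)$. The result is feasible. So a ratio of $c\ge1$ for every task gives a ratio of $O(c\log T)$ overall.

Fix a task, and let OPT now denote its optimum. Put
$$B=2^h,\qquad\ell=h+1,\qquad\eta=1/(8\ell).$$
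Number the steps so that the supply block is $\{1,\dots,B\}$. The demand block starts after step $3B-2$ and ends by step $7B$. Repeated halving divides each block into *dyadic intervals*. Those of length $2^i$ have *level i*, and the whole block is the *root*.

**Dyadic Network**

For a vector X, the flow network $\mathcal N(G,X,s)$ has the following parts.

- Each dyadic interval I of the block has a copy $G_I$ of G with capacities $|I|C$.
- A source has an arc of capacity $s_t(v)$ to node v of $G_{\{t\}}$, for all t and v.
- Node v of $G_I$ has a *link* of capacity $X_v$ to node v of the copy of I's parent. If I is the root, the link leads to an *output node* $\hat v$ instead.

A *tail* is a network, known in advance, that contains the output nodes and a sink. Attach a tail to $\mathcal N(G,X,s)$. The *piece* of I is $G_I$, together with the tail when I is the root. The *output* of a flow is the vector of its values on the root's links.

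**Algorithm 1** Online Flow in the Dyadic Network

1. Start with the zero flow and without source arcs.
2. For $t=1,\dots,B$, insert the source arcs of step t. Then process each dyadic interval I ending at t, shortest first:
   - Augment along shortest residual paths of unfrozen arcs until none remains.
   - Freeze every arc with an endpoint in the piece of I.

▶ **Lemma 8.** *For every tail, Algorithm 1 finds a flow whose value F is at least $1/\ell$ of the maximum.*

**Proof.** Call a non-source node *live* if it reaches the sink by a residual path of unfrozen arcs that avoids the source, and *dead* otherwise. Dead nodes stay dead. Indeed, freezing only removes arcs, and inserted arcs leave the source. Every residual arc created by an augmentation starts at a node that was already live.

Let S consist of the source and all nodes that were dead just before their own piece was frozen. The sink is not in S.

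Consider an arc leaving S, just before it is frozen. Its head is live, because the head's piece is frozen now or later. The arc starts at the source or at a dead node, and no augmenting path exists. So the arc is saturated.

An arc that enters S within one piece carries no flow, since otherwise its head would have been live. Every other arc entering S is a link out of one of the levels $0,\dots,h-1$. The links out of each level carry exactly F in total. Thus the capacity of the cut S, which equals F plus the flow entering S, is at most $(h+1)F$. ◀

▶ **Lemma 9.** *Let y be the output of Algorithm 1. There is an online schedule in G, with edge capacities $\ell C$ and storage capacities $4\ell X$, that accepts exactly the flow on the source arcs and spills nothing. It accumulates y at rate $y/B$ during steps $2B-1,\dots,3B-2$.*

**Proof.** Execute a $1/|I|$ fraction of the flow of $G_I$ in each step of the shifted interval $I+(2|I|-2)$. This execution starts no earlier than the last step of I, when the flow is already frozen. A leaf $\{t\}$ is executed in step t, as its supplies require. Executions at the same level are disjoint, so each step uses at most $\ell C$.

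Keep one account in storage unit v for each link out of a copy of v. The account is filled during the execution of I and emptied during that of its parent, which starts after the execution of I has ended. It holds at most $X_v$.

For a non-root I, the account is nonzero only within the $4|I|$ steps that begin with the execution of I. So at most four accounts per level are nonzero at once. The root is executed in steps $2B-1,\dots,3B-2$. ◀

**Stocking**

Call a vector $X\le L$, which may depend on the supplies, *attainable* if a feasible online schedule holds X when the demand block begins. Averages of attainable vectors are attainable.

▶ **Lemma 10.** *Run Algorithm 1 on $\mathcal N(G,L,s)$ with any tail, and let y be its output. Suppose that ψ and X are determined by step B and satisfy*
$$y\Rightarrow_{7\ell B}\psi,\qquad X\le\psi,\qquad X\le L.$$
*Then $\eta X$ is attainable.*

**Proof.** Use the schedule of Lemma 9. In each step of the root's execution, convert the new output $y/B$ into $\psi/B$ with an additional flow of at most $7\ell C$. Keep $X/B$ and spill the rest. This uses edge capacities $8\ell C$ and storage capacities $4\ell L$. Multiply the schedule by η and hold the resulting stock. ◀

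**Delivering**

A *plan* consists of deliveries $z_t\le q_t$ and a vector $x^I$ for each dyadic interval I of the demand block, such that
$$x^{\{t\}}\Rightarrow_1z_t,\qquad x^I\Rightarrow_{|I|}x^{I'}+x^{I''}\quad\text{when }I\text{ has halves }I',I''.\tag{4}$$
Let $\mathrm{val}(X)$ be the maximum of $\sum_t|z_t|$ over plans with $x^I\le X$ for all I. Plans can be averaged and scaled down. In particular, val is concave.

▶ **Lemma 11.** *Starting the demand block with stock $X\le L$, an online schedule can deliver at least $\mathrm{val}(X)/(4\ell^2)$.*

**Proof.** Let $G^{\rm rev}$ be G with its edges reversed. Attach to $\mathcal N(G^{\rm rev},X,q)$ the tail that joins every output node to the sink by an uncapacitated arc. Read backwards, a plan bounded by X is a flow in this network.

Apply Lemmas 8 and 9 and divide by $4\ell$. We obtain an online schedule in $G^{\rm rev}$ with flows at most C, stocks $0\le y'_t\le X$, and no spilling. It accepts vectors $a'_t\le q_t$ of total size at least $\mathrm{val}(X)/(4\ell^2)$.

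In G, reverse these flows, deliver $a'_t$, and hold $X-y'_t$. Then (1) holds with equality. Spill whatever remains when the block ends. ◀

We conclude:

> (★) If every task has an attainable vector $X^*$ with $\mathrm{val}(X^*)\ge\mathsf{OPT}/\rho$ for all demands, then OESMP has a deterministic $O(\rho\log^3T)$-competitive algorithm.

It remains to express the optimum in the same terms. Let P be any subfamily of the parcels of an optimal schedule for the task. Let $y(P)$ be their stock after step B, and let $z_t(P)$ be their deliveries. Let $P_I$ consist of the parcels of P delivered during I, and let $x^I(P)$ be the stock of $P_I$ when I begins. The following claim is proved in Appendix A.

▶ **Claim 12.** *For every subfamily P:*

*(a) $y(P)$ is the output of a feasible flow in $\mathcal N(G,L,s)$.*

*(b) $y(P_I)\Rightarrow_{6B}x^I(P)\Rightarrow_{|I|}\sum_{t\in I}z_t(P)$ for every I.*

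*(c) The vectors $x^I(P)$ and $z_t(P)$ form a plan, and $x^I(P)\le L$.*

### 4.2 Few Storage Units

Every tail below starts with a *transfer copy*: a copy of G on the output nodes, with capacities $6BC$.

**Proof of Theorem 3.** For each storage node v, form a tail by joining node v of the transfer copy to the sink with capacity $L_v$. Let $F_v$ be the value found by Algorithm 1. By Lemma 10, $\eta F_ve_v$ is attainable. So is the average
$$X^*=\frac\eta k\sum_vF_ve_v.$$

Let P be the family of all parcels. Fix I and v, and apply Claim 12(a,b) to the parcels of $P_I$ that are stored at v when I begins. They give a flow of value $x^I(P)(v)$ in the network for v. By Lemma 8, $F_v\ge x^I(P)(v)/\ell$.

Hence $X^*\ge\frac\eta{k\ell}x^I(P)$ for all I. Scaling the plan of Claim 12(c) gives $\mathrm{val}(X^*)\ge\mathsf{OPT}/(8k\ell^2)$. Apply (★). ◀

### 4.3 Few Demand Nodes

A *profile* is a real vector $p=(N_0,\dots,N_h)$ with $1\le N_i\le2^{h-i}$. It estimates how many intervals of each level contain deliveries, in the manner of (3). The next lemma, proved in Appendix A, shows that a short list of profiles covers all delivery patterns.

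▶ **Lemma 13.** *For every integer $r\ge1$ there is a list of $\kappa=2^{\lceil h/r\rceil}$ profiles with the following property. Let μ be a nonnegative measure of total mass $M>0$ on the demand block. Then the block can be partitioned into sets $A_p$, one per profile, so that for all p and i:*

*(a) $A_p$ meets at most $N_i$ intervals of level i;*

*(b) each of these intervals I has $\mu(I)\le2^rM/N_i$.*

**Proof of Theorem 2.** Take the list of Lemma 13 with $r=\lfloor\sqrt{2h}\rfloor+1$. Then $2^r\kappa^2\le8\cdot2^{\sqrt{8h}}$.

*The stock vector.* For each $u\in D$ and each listed profile p, build the following tail. After the transfer copy, place copies of G numbered $h,h-1,\dots,0$. Copy i has capacities $N_i2^iC$. Each node v of the preceding copy is joined to node v of copy i with capacity $N_iL_v$. Node u of copy 0 has an uncapacitated arc to the sink.

Run Algorithm 1 with this tail, and let F be the value and y the output. Let $\psi_i$ be the vector entering copy i, and put $\psi_{-1}=Fe_u$. Then
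$$y\Rightarrow_{6B}\psi_h,\qquad\psi_i\le N_iL,\qquad\psi_i\Rightarrow_{N_i2^i}\psi_{i-1}\quad(0\le i\le h).\tag{5}$$
Since $N_i2^i\le B$, we have $y\Rightarrow_{7\ell B}\psi_i$. By Lemma 10, each $\eta\psi_i/N_i$ is attainable, and so is
$$X_{u,p}=\frac\eta\ell\sum_{i=0}^h\frac{\psi_i}{N_i}.$$
Let $X^*$ be the average of the $d\kappa$ vectors $X_{u,p}$.

*The flow is large.* Fix u. Let $\mu(t)$ be the optimum's delivery at u in step t, and suppose its total $M_u$ is positive. Take the partition of Lemma 13, and fix p with $M_{u,p}:=\mu(A_p)>0$. Let P consist of the parcels delivered at u during $A_p$.

By Lemma 13(a), at most $N_i$ of the level-i vectors $x^I(P)$ are nonzero. By Claim 12, their sums over each level satisfy (5), with output $y(P)$ and value $M_{u,p}$. They therefore define a feasible flow, and Lemma 8 gives $F\ge M_{u,p}/\ell$.

*The flow yields a plan.* Put $\theta=M_{u,p}/(\ell2^rM_u)\le1$. Let $\nu=\theta\mu$ on $A_p$ and $\nu=0$ elsewhere. By Lemma 13(b), every level-i interval satisfies
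$$\nu(I)\le\frac{M_{u,p}}{\ell N_i}\le\frac F{N_i}.$$
Using the algorithm's vectors $\psi_i$, define
$$x^I=\frac{\nu(I)}F\,\psi_i\le\frac{\psi_i}{N_i},\qquad z_t=\nu(t)e_u\le q_t.$$
Multiplying the last relation in (5) by $\nu(I)/F$ gives (4). This plan has value $\theta M_{u,p}$. Scaling it by $\eta/\ell$ shows that
$$\mathrm{val}(X_{u,p})\ge\frac{\eta\,M_{u,p}^2}{\ell^2\,2^rM_u}.$$

Cauchy–Schwarz gives $\sum_pM_{u,p}^2\ge M_u^2/\kappa$. By concavity,
$$\mathrm{val}(X^*)\ge\frac{\eta\sum_uM_u}{d\,\ell^2\,2^r\kappa^2}\ge\frac{\mathsf{OPT}}{64\,d\,\ell^3\,2^{\sqrt{8h}}}.$$
Since $h\le\log T$, the theorem follows from (★). ◀

### 4.4 Symmetric Networks

In a symmetric network, $x\Rightarrow_cy$ implies $y\Rightarrow_cx$. Energy can then pass through the demand node on its way to any useful storage unit, and profiles become unnecessary.

**Proof of Theorem 4.** For $u\in D$, join node u of the transfer copy to the sink by an uncapacitated arc. Let F be the value found by Algorithm 1. For each level i, choose a nonnegative vector $g_i$ that maximizes $|g_i|$ subject to
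$$g_i\le L,\qquad|g_i|\le F,\qquad g_i\Rightarrow_{2^i}|g_i|e_u.$$
By symmetry, $y\Rightarrow_{6B}Fe_u\Rightarrow_Bg_i+(F-|g_i|)e_u$. Lemma 10 and averaging show that $X_u=(\eta/\ell)\sum_ig_i$ is attainable.

Let P consist of the parcels delivered at u. Define μ and $M_u$ as before, and suppose $M_u>0$. Claim 12(a,b) and Lemma 8 give $F\ge M_u/\ell$. For every level-i interval I, Claim 12(b,c) then shows that $x^I(P)/\ell$ is a candidate for $g_i$. Hence $|g_i|\ge\mu(I)/\ell$, and in particular $|g_i|>0$.

Let $\nu=\mu/(2\ell)$, $z_t=\nu(t)e_u$ and $x^I=\nu(I)g_i/|g_i|\le g_i/2$. Then $x^I\Rightarrow_{|I|/2}\nu(I)e_u$ for every I. Reversing this relation for the two halves of I gives
$$x^I\Rightarrow_{|I|/2}\nu(I)e_u\Rightarrow_{|I|/2}x^{I'}+x^{I''}.$$
So these vectors form a plan of value $M_u/(2\ell)$. Scaling it by $\eta/\ell$ gives $\mathrm{val}(X_u)\ge M_u/(16\ell^3)$. Average over $u\in D$ and apply (★) with $\rho=16d\ell^3$. ◀

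## A Missing Materials from Section 4

**Proof of Claim 12.** During any c steps, the parcels put a total flow of at most $cC$ on the edges. Between two steps, their stock is at most L.

For (a), take a parcel supplied in step t, and let $\{t\}=I_0\subset\dots\subset I_h$ be the dyadic intervals containing t. Copy its movement in step t into $G_{I_0}$. For $i\ge1$, copy its movement between the end of $I_{i-1}$ and the end of $I_i$ into $G_{I_i}$. It leaves $G_{I_i}$ by the link of the node that stores it at the end of $I_i$. Each $G_I$ carries only movements made during I, and its links carry only stock held at the end of I. So all capacities are respected.

For (b), fewer than $6B$ steps lie between step B and the start of I. Also, every parcel of $P_I$ is delivered during the $|I|$ steps of I.

For (c), the first relation in (4) is a case of (b). Let $I'$ be the earlier half of I. Leave the parcels of $P_{I'}$ in place, and move those of $P_{I''}$ as the optimum does during $I'$. This turns $x^I(P)$ into $x^{I'}(P)+x^{I''}(P)$ with a flow of at most $|I'|C$. Finally, $x^I(P)$ is part of the stock at a single moment, so it is at most L. ◀

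**Proof of Lemma 13.** Split $\{1,\dots,h\}$ into $\lceil h/r\rceil$ consecutive runs of length at most r. Consider the κ functions Q on $\{0,\dots,h\}$ with $Q(0)=0$ whose increments $Q(x)-Q(x-1)$ are all 0 or all 1 on each run. Each Q defines a profile by
$$N_i=\min\{2^{h-i},\,2^{Q(h-i)+r/2}\}.$$

Let $I_j(t)$ be the level-j interval containing t, and put
$$\sigma_t(i)=\max_{i\le j\le h}2^{i-j}\mu(I_j(t)),\qquad\alpha_t(x)=\log\frac M{\sigma_t(h-x)}.$$
We have $\sigma_t(h)=M$ and $\sigma_t(i+1)/2\le\sigma_t(i)\le\sigma_t(i+1)$. So $\alpha_t(0)=0$, and the increments of $\alpha_t$ lie in $[0,1]$.

We choose Q run by run so that $|\alpha_t-Q|\le r/2$ everywhere. Suppose $\alpha_t-Q$ equals $\varepsilon\in[-r/2,r/2]$ before a run, and $\alpha_t$ grows by β during the run.

- If $\varepsilon+\beta\le r/2$, use increments 0. The difference is then nondecreasing and ends at $\varepsilon+\beta\le r/2$.
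- Otherwise use increments 1. The difference is then nonincreasing and ends at no less than $\varepsilon+\beta-r>-r/2$.

Put t in the set $A_p$ of the resulting profile. Since also $\alpha_t(x)\le x$, we obtain
$$\frac M{N_i}\le\sigma_t(i)\le\frac{2^rM}{N_i}\qquad(t\in A_p,\ 0\le i\le h).$$

The upper bound gives (b), because $\mu(I_i(t))\le\sigma_t(i)$.

By the lower bound, every level-i interval meeting $A_p$ lies in a dyadic interval J with $|J|\le2^iN_i\,\mu(J)/M$. The maximal such intervals J are disjoint, so their total length is at most $2^iN_i$. They therefore contain at most $N_i$ intervals of level i, which proves (a). ◀
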